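# In-depth Analysis of Forward-only Learning in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PEPITA trains a network without a backward pass: a fixed random matrix adds the output error to the input, and the network is run a second time. To our knowledge, whether this rule converges from generic initial weights, and to what, is open even for linear networks. We answer this question for the continuous-time dynamics at any depth, with $d$ white inputs, $k$ outputs and a first layer of width $k\le r\le d-k$. The first layer runs a randomized power method, while the last layer solves a strongly convex least-squares problem. For a small enough feedback, we prove that the weights converge at a linear rate, with dimension-free constants. The limit is in general not optimal, although the network can represent the teacher $M$ exactly. For a Gaussian feedback direction $\Phi$, the limiting risk is asymptotically $\|H_-\|_F^2/r$, where $H_-$ is the part of $M\Phi$ with spectrum in the left half-plane. One power step applied to the feedback removes this error.

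## 1. Notation

We write $\|A\|$ for the operator norm of a matrix $A$, $\|A\|_F$ for its Frobenius norm, $A^\dagger$ for its pseudo-inverse, $\sigma_i(A)$ for its $i$-th largest singular value and $\mathrm{row}(A)$ for its row space. The orthogonal projector on a subspace $\mathcal V$ is $\Pi_{\mathcal V}$, and $s\wedge t=\min(s,t)$.

If a real square matrix $H$ has no eigenvalue on the imaginary axis, $P_+$ and $P_-$ are its spectral projectors for the right and left half-planes. We set $H_\pm=HP_\pm$. For weights $W_1,\dots,W_L$, we set $W_{\le l}=W_l\cdots W_1$ and $W_{\le0}=I$.

## 2. Introduction

Backpropagation sends errors through the transposes of the forward weights, which is hard to realize in a brain or in analog hardware. Feedback alignment (Lillicrap et al. 2016) replaces these transposes by random matrices. *Forward-only* rules remove the backward pass altogether. Two main examples are Forward-Forward (Hinton 2022) and PEPITA (Dellaferrera and Kreiman 2022).

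**Algorithm 1: one PEPITA step on a linear network**

*Input:* a sample $(x,y)$, a fixed feedback $F\in\mathbb R^{d\times k}$, a step size $\gamma$.

1. Compute $h_l=W_{\le l}x$ and the error $e=y-h_L$.
2. Compute $\tilde h_l=W_{\le l}(x+Fe)$.
3. Add $\gamma(\tilde h_l-h_l)\tilde h_{l-1}^\top$ to $W_l$ for $l<L$. Add $\gamma e\tilde h_{L-1}^\top$ to $W_L$.

We work in the usual test case for such rules. The inputs satisfy $\mathbb E[xx^\top]=I_d$, and $y=Mx$ with $M\in\mathbb R^{k\times d}$ of rank $k$. The depth is $L\ge2$ and $W_1\in\mathbb R^{r\times d}$. With $E=M-W_{\le L}$, the risk is $\|E\|_F^2$. The expected update defines the flow

$$
\begin{aligned}
&\dot W_l=W_{\le l}\,F\,G\,W_{\le l-1}^\top\quad(l<L),\qquad \dot W_L=G\,W_{\le L-1}^\top,\\
&G=E+SF^\top,\qquad S=\theta EE^\top .
\end{aligned}
\tag{PEPITA}
$$

Algorithm 1 corresponds to $\theta=1$. The value $\theta=0$ gives the *first-order rule*, which uses $h_{l-1}^\top$ in place of $\tilde h_{l-1}^\top$. We write

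$$F=\varepsilon\Phi,\qquad H=M\Phi\in\mathbb R^{k\times k},$$

where $\varepsilon>0$ is a scale and $\Phi$ is typically standard Gaussian.

The question is whether (PEPITA) converges, and whether it learns $M$. The risk need not decrease along the flow. Moreover, when $r<d$ the initial features miss part of the teacher, so they must move by a non-vanishing amount.

Our approach comes from Philippenko, Scaman and Massoulié (2024). To factorize a matrix across clients, they compute one factor by a randomized power method. The problem in the other factor is then strongly convex, and the final error is that of a random projector. We show that PEPITA has the same two-part structure, with both parts running at once. Its power method acts on the *non-symmetric* matrix $\Phi M$, which explains both what it learns and what it misses.

Section 3 discusses earlier work. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. The longer proofs are in the supplementary material.

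**Contributions.**

- We prove that the row space of $W_1$ follows a subspace iteration exactly, at any depth and feedback scale.
- For a small feedback, we prove that the original rule converges linearly and reaches risk $O(1/r)$, however large $d$ is.
- We compute the limiting risk. For the first-order rule, it is also a lower bound at every feedback scale.
- We show that the failure to reach zero risk persists for both rules, at every scale and for every input covariance.
- We show that a power initialization of the feedback restores convergence to zero risk.

## 3. Related Works

**Forward-only learning.** Dellaferrera and Kreiman (2022) introduced PEPITA. To the best of our recollection, they also adapt the linear argument of Lillicrap et al. (2016) to one hidden layer, under additional conditions. Theorem 3 shows that zero risk cannot be guaranteed from generic weights when $r<d$.

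The closest analysis is that of Srinivasan et al. (2024). They approximate PEPITA to first order by an "adaptive feedback alignment" whose feedback is $W_1F$, and they track two-layer networks through high-dimensional order-parameter equations. Their networks are nonlinear, which ours are not. We treat the rule without approximation, at any depth, and determine its limit.

**Feedback alignment** is better understood. In linear networks it was analyzed by Lillicrap et al. (2016), Baldi, Sadowski and Lu (2018), and Girotti, Mitliagkas and Gidel (2021). For two layers, Garg and Vempala (2022) proved that its stationary points project the target on a Gaussian sketch. These points have zero error once the width reaches the rank of the target. This fails for PEPITA, because its effective feedback $W_1F$ can lose rank in the limit.

**The power method** with a random start is the basis of randomized low-rank approximation (Halko, Martinsson and Tropp 2011). Its continuous-time form is a classical Riccati flow on subspaces (Shayman 1986), related to Oja's rule (Oja 1982). Our perturbation argument follows the idea that exponential dichotomies survive small perturbations (Coppel 1978).

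## 4. Algorithm and Theoretical Analysis

### 4.1 PEPITA Combines a Power Method with a Least-squares Descent

Assume that $W_1(0)$ has rank $r$. Let $\mathcal V_t=\mathrm{row}(W_1(t))$, let $\Pi_t$ be its projector, and put $M_t=M+S(t)F^\top$.

**Proposition 1 (Exact subspace iteration).** *As long as the solution exists, $\mathcal V_t=\mathrm{row}(V(t))$, where $\dot V=VFM_t$ and $V(0)=W_1(0)$. Consequently,*

$$\|\dot\Pi\|=\|\Pi FM_t(I-\Pi)\|.\tag{1}$$

*Proof.* Let $U=W_L\cdots W_2$. Then $G=M_t-UW_1$, so $\dot W_1=W_1FM_t-AW_1$ with $A=W_1FU$. Let $R$ solve $\dot R=-AR$ with $R(0)=I$. The matrix $R$ is invertible, and $RV$ solves the same linear equation as $W_1$. Hence $W_1=RV$. Equation (1) follows from Proposition S2. ∎

For $\theta=0$ this gives $\mathcal V_t=\mathcal V_0e^{\varepsilon t\Phi M}$, whatever the upper layers do.

We call an instance *non-degenerate* if $H$ has no eigenvalue on the imaginary axis, and both $\Pi_0\Phi$ and $M(I-\Pi_0)$ have rank $k$. For $k\le r\le d-k$, this holds almost surely when $\Phi$ and $W_1(0)$ are independent Gaussian matrices. Define

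$$\mathcal K=\{v\in\mathcal V_0:\ v\Phi=0\},\qquad Z_0=(\Pi_0\Phi)^\dagger .$$

Then $Z_0\Phi=I_k$, and $\mathcal V_0$ is the orthogonal sum of $\mathcal K$ and $\mathrm{row}(Z_0)$.

**Proposition 2 (Limit of the power method).** *For a non-degenerate instance and $\tau>0$,*

$$\mathcal V_0e^{\tau\Phi M}=\mathcal K\oplus\mathrm{row}\big(M+H(e^{\tau H}-I)^{-1}Z_0\big).$$

*As $\tau\to\infty$, this subspace converges to $\mathcal V_*=\mathcal K\oplus\mathrm{row}(M-H_-Z_0)$.*

*Proof.* The power series gives $e^{\tau\Phi M}=I+\Phi H^{-1}(e^{\tau H}-I)M$. This matrix fixes $\mathcal K$ and sends $Z_0$ to $Z_0+H^{-1}(e^{\tau H}-I)M$. Multiplying on the left by the invertible matrix $H(e^{\tau H}-I)^{-1}$ gives the formula.

This last matrix tends to $-H_-$. No rank is lost in the limit, because $\mathcal K\subset\mathcal V_0$ and $(M-H_-Z_0)(I-\Pi_0)=M(I-\Pi_0)$ has rank $k$. ∎

We write $\Pi_*$ for the projector on $\mathcal V_*$, and

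$$\mathcal E_*=\|M(I-\Pi_*)\|_F^2 .$$

Since $E(I-\Pi_t)=M(I-\Pi_t)$, we obtain a first consequence.

**Corollary 1.** *For $\theta=0$, a non-degenerate instance and any $\varepsilon>0$, every global solution satisfies $\liminf_{t\to\infty}\|E(t)\|_F^2\ge\mathcal E_*$.*

We now turn to the last layer. The product rule gives

$$\dot W_{\le L}=W_{\le L}FGK+G\Omega,\qquad K=\sum_{l=0}^{L-2}W_{\le l}^\top W_{\le l},\qquad \Omega=W_{\le L-1}^\top W_{\le L-1}.\tag{2}$$

The term $G\Omega$ is a least-squares descent on the current features.

**Property 1 (Strong convexity on $\mathcal V_t$).** *If $\sigma_r(W_1)\ge s$ and $\sigma_r(W_{L-1}\cdots W_2)\ge s$, then $\Omega=\Pi\Omega\Pi\succeq s^4\Pi$. For $L=2$, the product is the identity.*

*Proof.* We have $W_1=W_1\Pi$ and $\Omega\succeq s^2W_1^\top W_1\succeq s^4\Pi$. ∎

### 4.2 Rate of Convergence of the Flow

For $\theta=1$ the two parts are coupled, since the power method depends on the current error through $S$. We collect the relevant conditioning in one parameter $a\ge1$. An instance is *$a$-regular* if it is non-degenerate and:

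- **(R1)** $k$, $L$, $\|M\|$, $\|H\|$ and all the $\|W_l(0)\|$ are at most $a$.
- **(R2)** At $t=0$, $\sigma_r(W_1)\ge1/a$ and $\sigma_r(W_{L-1}\cdots W_2)\ge 1/a$.
- **(R3)** $\sigma_k(M(I-\Pi_0))\ge1/a$, and the singular values of $\Pi_0\Phi$ lie in $[\sqrt r/a,\ a\sqrt r]$.
- **(R4)** $\|e^{-\tau H}P_+\|$ and $\|e^{\tau H}P_-\|$ are at most $ae^{-\tau/a}$ for all $\tau\ge0$.

Every non-degenerate instance for which $W_{L-1}\cdots W_2$ is initially injective is $a$-regular for some $a$. We measure the feedback by

$$\delta=\varepsilon\|\Phi\|+\theta\,\varepsilon\|\Phi\|^2/\sqrt r .$$

**Theorem 1.** *For every $a\ge1$ there are $\delta_0,C>0$, depending only on $a$, with the following property. For every $a$-regular instance with $\theta\in\{0,1\}$ and $\delta\le\delta_0$, the solution of (PEPITA) exists for all time, and:*

1. *The weights converge, with $\|W_l(t)-W_l(\infty)\|\le Ce^{-\varepsilon t/(4a)}$ for all $l$.*
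2. *For all $t\ge1/\varepsilon$, we have $\|E(t)\|_F^2\le C/r$.*
3. *The limit satisfies $\|W_{\le L}(\infty)-M\Pi_*\|_F\le C\theta\delta/\sqrt r$.*

Three comments are in order.

- **Feature learning.** With frozen Gaussian hidden layers, the best expected risk is $(1-r/d)\|M\|_F^2$. PEPITA reaches $O(1/r)$ even when $d\gg r$.
- **Scale of the feedback.** For Gaussian $\Phi$, the quantity $\delta$ is of order $\varepsilon\sqrt d+\theta\varepsilon d/\sqrt r$. If $r$ is proportional to $d$, the theorem allows the usual scaling $\varepsilon=c/\sqrt d$ with a small constant $c$.
- **Depth.** The projector $\Pi_*$ depends neither on $L$ nor on the upper weights.

### 4.3 Frobenius Norm of the Limiting Error

It remains to evaluate $\mathcal E_*$.

**Theorem 2.** *For a non-degenerate instance, let $J=M\Pi_0\Phi-H_-$ and $\Lambda=M(I-\Pi_0)M^\top$. Then*

$$\mathcal E_*=\mathrm{Tr}\Big[H_-\big(\Phi^\top\Pi_0\Phi+J^\top\Lambda^{-1}J\big)^{-1}H_-^\top\Big].\tag{3}$$

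*In particular, $\mathcal E_*=0$ if and only if every eigenvalue of $H$ has a positive real part.*

*Now fix $W_1(0)$ with $\Lambda$ invertible, let $\Phi$ be standard Gaussian, and let $0<u<\sqrt r-\sqrt k$. With probability at least $1-2e^{-u^2/2}$,*

$$\frac{\sum_{\mathrm{Re}\,\lambda_i(H)<0}|\lambda_i(H)|^2}{(\sqrt{r+k}+\sqrt k+u)^2}\ \le\ \mathcal E_*\ \le\ \frac{\|H_-\|_F^2}{(\sqrt r-\sqrt k-u)^2}.\tag{4}$$

The columns of $H$ are independent $\mathcal N(0,MM^\top)$ vectors, so the law of $H$ depends on neither $d$ nor $r$. This leads to the exact asymptotics.

**Corollary 2.** *Fix $k$, $L$, $\theta$ and $MM^\top$. Let $\Phi$ be standard Gaussian and, independently, let $W_1(0)$ have i.i.d. $\mathcal N(0,1/d)$ entries. Let $W_2(0),\dots,W_{L-1}(0)$ have orthonormal columns, and let $\|W_L(0)\|$ be bounded. Suppose that $r\to\infty$ with $d\ge2r$ and $\varepsilon d/\sqrt r\to0$. Then (PEPITA) converges with probability tending to one, and*

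$$r\,\|E(\infty)\|_F^2-\|H_-\|_F^2\longrightarrow0\quad\text{in probability.}$$

- **Mechanism.** For $v$ in the range of $P_-$, we have $\Pi_*\Phi v=0$. In the limit the first layer is blind to these error directions, so they are no longer corrected.
- **Size of the error.** The matrices $H$ and $-H$ have the same law, and $\mathbb E\,\mathrm{Tr}(H^2)=\|M\|_F^2$. Hence the left numerator in (4) has expectation at least $\|M\|_F^2/2$.
- **Many outputs.** If $MM^\top=I_k$, the circular law shows that this numerator is $(1/4+o(1))k^2$ in probability as $k\to\infty$. For $1\ll k\ll r$, the relative error $\mathcal E_*/\|M\|_F^2$ is therefore at least $(1/4-o(1))k/r$.

The failure to reach zero risk does not rely on white inputs or on a small feedback. For an input covariance $\Sigma$, the flow is the same with $G=E\Sigma+\theta E\Sigma E^\top F^\top$.

**Theorem 3.** *Let $\Sigma\succ0$, $\theta\in\{0,1\}$ and $\varepsilon>0$ be arbitrary, and suppose that some hidden layer has fewer than $d$ units. If $H$ has a negative real eigenvalue, the initial weights from which the flow converges to a point of zero risk form a Lebesgue null set. For Gaussian $\Phi$, such an eigenvalue exists with probability at least $1/2$.*

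### 4.4 Removing the Error with a Power Initialization

The error comes from the eigenvalues of $M\Phi$ in the left half-plane. One multiplication by the data removes them.

**Algorithm 2: PEPITA with a power initialization**

1. Sample $\Phi$ and compute the $k\times k$ correlation $H=\mathbb E[y(\Phi^\top x)^\top]$.
2. Run Algorithm 1 with the feedback direction $\tilde\Phi=\Phi H^\top=\Phi\Phi^\top M^\top$.

The first step reads no weight of the network, so the method remains forward-only.

**Corollary 3.** *Let the instance with $\Phi$ be $a$-regular, and compute $\delta$ from $\tilde\Phi$. There are $\delta_0,C>0$, depending only on $a$, such that for $\delta\le\delta_0$ the flow of Algorithm 2 satisfies $\|E(t)\|_F\le Ce^{-\varepsilon t/C}$.*

## 5. A Closed-form Example

We report no numerical experiments. The case of one output illustrates the results exactly.

Let $k=1$ and $\|M\|=1$, and set $\mathcal W=\mathcal V_0+\mathrm{row}(M)$, which has dimension $r+1$. Here $H$ is a scalar. If $H<0$, then $J=-M(I-\Pi_0)\Phi$, and (3) becomes

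$$\mathcal E_*=\mathbf 1_{\{H<0\}}\,\frac{(M\Phi)^2}{\|\Pi_{\mathcal W}\Phi\|^2}.$$

The fraction is a squared coordinate of a uniform unit vector in $\mathcal W$. Thus $\mathcal E_*$ vanishes with probability $1/2$, and otherwise follows a $\mathrm{Beta}(1/2,r/2)$ law. In particular,

$$\mathbb E[\mathcal E_*]=\frac1{2(r+1)}$$

for every $d>r$ and every initial subspace that does not contain the teacher.

## 6. Conclusion

We have determined the long-time behavior of PEPITA on linear networks whose first layer is a bottleneck.

**Take-away 1.** PEPITA is a randomized power method on $\Phi M$, coupled with a strongly convex descent. For a small feedback it converges linearly.

**Take-away 2.** It learns features, but a Gaussian feedback leaves a risk of about $\|H_-\|_F^2/r$. A wider first layer reduces this error, while depth does not.

**Take-away 3.** One power step on the feedback brings the risk to zero.

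**Drawback 1.** The results concern the expected dynamics in continuous time, with a linear network and noiseless labels. Only Theorem 3 covers non-white inputs. The constants of Theorem 1 depend on $k$, on $L$, and on the conditioning of $H$ and of the initial weights.

Natural next steps are the limiting risk for a general covariance, the stochastic algorithm with label noise, and widths $r<k$. It would also be useful to know whether Algorithm 2 helps nonlinear networks.

## References

- Baldi, P.; Sadowski, P.; Lu, Z. 2018. Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence* 260.
- Coppel, W. A. 1978. *Dichotomies in Stability Theory*. Springer.
- Davidson, K.; Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dellaferrera, G.; Kreiman, G. 2022. Error-driven input modulation: solving the credit assignment problem without a backward pass. *ICML*.
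- Garg, S.; Vempala, S. 2022. How and when random feedback works: a case study of low-rank matrix factorization. *AISTATS*.
- Girotti, M.; Mitliagkas, I.; Gidel, G. 2021. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815.
- Halko, N.; Martinsson, P.-G.; Tropp, J. 2011. Finding structure with randomness. *SIAM Review* 53.
- Hinton, G. 2022. The Forward-Forward algorithm: some preliminary investigations. arXiv:2212.13345.
- Lee, J. D.; et al. 2019. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176.
- Lillicrap, T.; Cownden, D.; Tweed, D.; Akerman, C. 2016. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications* 7.
- Oja, E. 1982. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15.
- Philippenko, C.; Scaman, K.; Massoulié, L. 2024. In-depth analysis of low-rank matrix factorisation in a federated setting. arXiv:2409.08771.
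- Shayman, M. 1986. Phase portrait of the matrix Riccati equation. *SIAM Journal on Control and Optimization* 24.
- Shub, M. 1987. *Global Stability of Dynamical Systems*. Springer.
- Srinivasan, R.; et al. 2024. Forward learning with top-down feedback: empirical and analytical characterization. *ICLR*.

# Supplementary material

Appendix A recalls standard tools. Appendix B proves Theorem 1, and Appendix C proves the remaining statements.

## A. Classical inequalities

**Proposition S1 (Davidson and Szarek 2001).** *Let $A$ be an $n\times m$ standard Gaussian matrix with $n\ge m$. Each of the bounds $\|A\|\le\sqrt n+\sqrt m+u$ and $\sigma_m(A)\ge\sqrt n-\sqrt m-u$ holds with probability at least $1-e^{-u^2/2}$.*

**Proposition S2 (Projectors).** *Let $V$ have full row rank and let $\Pi=V^\dagger V$. Along a differentiable path, $\Pi'$ is the sum of $V^\dagger V'(I-\Pi)$ and its transpose, so $\|\Pi'\|=\|V^\dagger V'(I-\Pi)\|$. If $\tilde V$ has the same shape and full row rank, then $\|\Pi-\tilde V^\dagger\tilde V\|\le\|V^\dagger\|\,\|V-\tilde V\|$.*

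**Proposition S3 (Unstable equilibria).** *For a smooth vector field on a Euclidean space, consider the equilibria whose Jacobian has an eigenvalue with positive real part. The points whose trajectory converges to one of them form a null set.*

This is the usual consequence of the center-stable manifold theorem and a countable covering (Shub 1987; Lee et al. 2019).

For a function $g$ on $[0,\tau_1]$, we set

$$[\![g]\!]=\int_0^{\tau_1}e^{\tau/(4a)}\|g(\tau)\|\,d\tau .$$

**Proposition S4 (Grönwall).** *Let $\psi\ge0$ have integral at most $\eta$ on every subinterval of $[0,\tau_1]$ of length at most one. Let $x'=\mathcal Ax+p$, where $\|e^{\tau\mathcal A}\|\le C_0e^{-\tau/a}$ and $\|p\|\le C_0\psi\|x\|+v$. If $\eta\le1/(2aC_0^2)$, then, with $C=C(a,C_0)$,*

$$\|x(\tau)\|\le Ce^{-\frac{\tau}{2a}}\|x(0)\|+C\int_0^\tau e^{-\frac{\tau-s}{2a}}v(s)\,ds,\qquad [\![(1+\psi)x]\!]\le C\big(\|x(0)\|+[\![v]\!]\big).$$

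*Proof.* Write Duhamel's formula and apply Grönwall's inequality to $e^{\tau/a}\|x(\tau)\|$, using $\int_s^\tau\psi\le\eta(1+\tau-s)$. This gives the first bound. The second follows by Fubini's theorem, since $\int_s^{\tau_1}(1+\psi(\tau))e^{-(\tau-s)/(4a)}d\tau\le C$. ∎

## B. Proof of Subsection 4.2

In this section, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $a$. A dot is a derivative in $t$, and a prime is a derivative in the slow time $\tau=\varepsilon t$. By (R3), $\|\Phi\|\ge\sqrt r/a$, so

$$\|F\|\le\delta,\qquad \varepsilon\le a\delta/\sqrt r.\tag{S1}$$

### B.1 The perturbed power method

Consider a solution on an interval $0\le\tau\le\tau_1$. Define

$$\psi=\delta\sqrt r\,\|S\|,\qquad w(\tau)=1+\sqrt r\,(\tau\wedge1).$$

Let $\eta$ be the largest integral of $\psi$ over a subinterval of length at most one. Let $\Pi^0(\tau)$ be the projector on $\mathcal V_0e^{\tau\Phi M}$.

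**Lemma S1.** *There is $\eta_0=\eta_0(a)>0$ such that, if $\eta\le\eta_0$, the following hold on $[0,\tau_1]$.*

- *(a) $\|M(I-\Pi)\|\le C/w$ and $\|\Pi\Phi\|\le C\sqrt r/w$.*
- *(b) $\|\Pi-\Pi^0\|\le C\eta/\sqrt r$ for $\tau\ge1$.*
- *(c) $[\![\Pi']\!]\le C+C\delta\big(\|S(0)\|+[\![S']\!]\big)$.*

*Proof.* Put $\Delta=\varepsilon S\Phi^\top\Phi$ and $\Xi=\sqrt r\,\varepsilon S\Phi^\top$. Both have norm at most $\psi$, and their derivatives have norm at most $\delta\sqrt r\|S'\|$. In slow time, the equation of Proposition 1 reads $V'=V\Phi(M+\Xi/\sqrt r)$. It fixes the vectors of $\mathcal K$. Throughout, a superscript $0$ denotes the solution obtained with $S\equiv0$.

**Step 1: a bounded frame.** Let $Z$ solve

$$Z'=b\big(M+\Xi/\sqrt r\big)-b(H+\Delta)P_+Z,\qquad b:=Z\Phi,\qquad Z(0)=Z_0 .$$

The last term multiplies $Z$ on the left. As in Proposition 1, it does not affect the row space, so $\mathcal V=\mathcal K\oplus\mathrm{row}(Z)$.

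The $k\times k$ matrix $b$ solves $b'=b(H+\Delta)(I-P_+b)$ with $b(0)=I$. Hence

$$(bP_+-P_+)'=-b(H+\Delta)P_+(bP_+-P_+),$$

and $bP_+=P_+$ at all times. Write $b=P_++X$, where $X=XP_-$. Expanding gives

$$X'=-H_+X+XH_-+b\Delta(I-P_+b).\tag{S2}$$

On the space $\{X:X=XP_-\}$, the linear part generates $X\mapsto e^{-\tau H_+}Xe^{\tau H}P_-$. By (R4), this map has norm at most $Ce^{-\tau/a}$. Also, $X^0=e^{\tau H}P_-$.

As long as $\|X-X^0\|\le1$, the last term of (S2) is $O(\psi)$, and Duhamel's formula gives

$$\|b-b^0\|=\|X-X^0\|\le C\eta .$$

For small $\eta_0$, this bound holds on the whole interval by continuity. Given $b$, the equation for $Z$ is linear, so $Z$ exists on the whole interval too.

Next, $\beta=P_-b$ satisfies $\beta=\beta P_-$ and solves the homogeneous equation $\beta'=\beta H_-+\beta\Delta(I-P_+b)$. Proposition S4, followed by Duhamel's formula, gives

$$\|\beta\|\le Ce^{-\tau/(2a)},\qquad\|\beta-\beta^0\|\le C\eta\,e^{-\tau/(2a)}.\tag{S3}$$

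**Step 2: comparison with the unperturbed frame.** Since $bHP_+=H_+$, we can write $Z=TM+Y/\sqrt r$, where the block matrix $N=[T,\ Y]$ solves

$$N'=-H_+N+b(f-\Delta P_+N),\qquad f=[I,\ \Xi],\qquad N(0)=[0,\ \sqrt rZ_0].$$

By (R3), $\|N(0)\|\le a$. The two components of $N$ satisfy

$$(P_+N)'=-HP_+N+P_+b(f-\Delta P_+N),\qquad (P_-N)'=\beta(f-\Delta P_+N).\tag{S4}$$

Proposition S4 with $v=C(1+\psi)$ gives $\|P_+N\|\le C$. Subtracting the unperturbed equations and using (S3), we get

$$
\begin{aligned}
\big(P_+(N-N^0)\big)'&=-HP_+(N-N^0)+O(\eta+\psi),\\
\big(P_-(N-N^0)\big)'&=O\big((\eta+\psi)e^{-\tau/(2a)}\big).
\end{aligned}
$$

Therefore $\|N-N^0\|\le C\eta$.

On $[0,1]$ we need a finer bound for $T$. Since $T(0)=0$, Grönwall's inequality gives $\|T\|\le C\tau$. Then $(T-T^0)'=-H_+(T-T^0)+O(\eta+\tau\psi)$. Altogether,

$$\|T-T^0\|\le C\eta\,(\tau\wedge1),\qquad\|Y-Y^0\|\le C\eta .\tag{S5}$$

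With $\hat H=H_+-H_-$, the unperturbed solutions are

$$T^0=\int_0^\tau e^{-s\hat H}ds,\qquad Y^0=\sqrt r\,e^{-\tau H_+}Z_0 .$$

Both are bounded. Moreover, $(T^0)^{-1}=\hat H\sum_{j\ge0}e^{-j\tau\hat H}$ has norm at most $C/(\tau\wedge1)$ by (R4). For small $\eta_0$, (S5) thus yields

$$\|N\|\le C,\qquad\|T^{-1}\|\le C/(\tau\wedge1).\tag{S6}$$

**Step 3: proof of (a) and (b).** Let $\bar Z=Z(I-\Pi_{\mathcal K})$, so that $\Pi=\Pi_{\mathcal K}+\bar Z^\dagger\bar Z$. Since $Y^0(I-\Pi_0)=0$, (R3), (S5) and (S6) give

$$\sigma_k(\bar Z)\ge\sigma_k\big(Z(I-\Pi_0)\big)\ge c(\tau\wedge1)-C\eta/\sqrt r .$$

For $\tau\le1$, we also have $Y^0\Pi_{\mathcal K}=0$ and $\sigma_k(Y^0)\ge c$, so

$$\sigma_k(\bar Z)\ge c/\sqrt r-C\tau-C\eta/\sqrt r .$$

For $\tau\le1$, add a large constant multiple of the first bound to the second. For $\tau\ge1$, use the first bound alone. For small $\eta_0$, this gives

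$$\sigma_k(\bar Z)\ge c\,w/\sqrt r.\tag{S7}$$

Since $\Pi_{\mathcal K}\Phi=0$, we have $\Pi\Phi=\bar Z^\dagger b$. This proves the second half of (a).

Put $D=T^{-1}Y/\sqrt r$. The rows of $M+D=T^{-1}Z$ lie in $\mathcal V$, so

$$\|M(I-\Pi)\|\le\|D\|\le \frac{C}{\sqrt r\,(\tau\wedge1)}.$$

Together with $\|M\|\le a$, this proves the first half of (a).

For $\tau\ge1$, the matrix $\Pi-\Pi_{\mathcal K}$ projects on the rows of $(M+D)(I-\Pi_{\mathcal K})=T^{-1}\bar Z$. By (S6) and (S7), the least singular value of this matrix is at least $c$. Proposition S2 gives

$$\|\Pi-\Pi^0\|\le C\|D-D^0\|\le\frac{C\eta}{\sqrt r},\qquad\|\Pi'\|\le C\|D'\|\le\frac{C\|N'\|}{\sqrt r}.\tag{S8}$$

The first bound is (b).

**Step 4: proof of (c).** For $\tau\le1$, equation (1) and part (a) give

$$\|\Pi'\|\le\|\Pi\Phi\|\big(\|M(I-\Pi)\|+\psi/\sqrt r\big)\le C\sqrt r/w^2+C\psi .$$

The integral of the right-hand side over $[0,1\wedge\tau_1]$ is at most $C$.

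Now let $m=1+\delta\sqrt r\,(\|S(0)\|+[\![S']\!])$. At $\tau=0$, both $X'$ and $N'$ are $O(1+\psi(0))=O(m)$. Differentiating (S2) and the first equation of (S4) gives

$$
\begin{aligned}
X''&=-H_+X'+X'H_-+O\big(\psi\|X'\|+\delta\sqrt r\|S'\|\big),\\
(P_+N)''&=-H(P_+N)'+O\big(\psi\|(P_+N)'\|+(1+\psi)\|X'\|+\delta\sqrt r\|S'\|\big).
\end{aligned}
$$

Proposition S4 yields first $[\![(1+\psi)X']\!]\le Cm$, and then $[\![(P_+N)']\!]\le Cm$. By (S3) and (S4), $[\![(P_-N)']\!]\le C$. Hence $[\![N']\!]\le Cm$. By (S8), $[\![\Pi']\!]\le C+Cm/\sqrt r$, which is (c). ∎

### B.2 Proof of Theorem 1

Consider a compact interval $[0,t_1]$ on which the solution exists and the following conditions hold, with $\tau_1=\varepsilon t_1$.

- **(i)** $W_1W_1^\top$ and $W_2,\dots,W_{L-1}$ stay within $c_0$ of their initial values.
- **(ii)** $\|E\|_F\le\|M\|_F+\|E(0)\|_F+1$.
- **(iii)** $\eta\le\eta_0$.

Here $c_0=c_0(a)$ is small enough for Property 1 to apply with $s=1/(2a)$. We show that, for small $\delta$, all three conditions hold with strict inequality.

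**The last layer tracks the subspace.** Let $g=\|G\Pi\|_F$. We have $G(I-\Pi)=M_t(I-\Pi)$ and $(I-\Pi)K=I-\Pi$. Moreover, $W_{\le l}=W_{\le l}\Pi$ for $l\ge1$. Equations (1) and (2) therefore give

$$\dot E=-G\Pi\Omega+O\big(\|\dot\Pi\|+\delta g\big).\tag{S9}$$

Since $\dot G=\dot E+O(\delta\|\dot E\|)$, it follows that

$$\tfrac{d}{dt}(G\Pi)=-G\Pi\Omega+O\big(\|\dot\Pi\|+\delta g\big).$$

By Property 1, for small $\delta$ and almost every $t$,

$$\dot g\le-cg+C\|\dot\Pi\|.\tag{S10}$$

By (1), $\|\dot\Pi\|\le C\delta$. Hence $g\le g(0)+C\delta\le\|E(0)\|_F+C\delta$. Now use the identity

$$E=M(I-\Pi)+G\Pi-SF^\top\Pi .$$

It gives $\|E\|_F\le\|M\|_F+\|E(0)\|_F+C\delta$, which improves (ii). Since $\|SF^\top\|\le C\delta\|E\|$, it also gives

$$\|E\|\le C\big(\|M(I-\Pi)\|+g\big).\tag{S11}$$

**The trajectory has finite length.** Let

$$\ell=[\![\Pi']\!]=\int_0^{t_1}e^{\varepsilon t/(4a)}\|\dot\Pi\|\,dt,$$

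which is finite. By (S1), $\varepsilon$ is small, so (S10) gives

$$\int_0^{t_1}e^{\varepsilon t/(4a)}g\,dt\le C(1+\ell).$$

By (S9), $\|\dot S\|\le C(g+\|\dot\Pi\|)$, and thus $[\![S']\!]\le C(1+\ell)$. Lemma S1(c) then reads $\ell\le C+C\delta(1+\ell)$. For small $\delta$, we conclude that

$$\int_0^{t_1}e^{\varepsilon t/(4a)}\big(g+\|\dot\Pi\|\big)\,dt\le C.\tag{S12}$$

**Conditions (i) and (iii).** The derivatives of $W_1W_1^\top$ and of $W_2,\dots,W_{L-1}$ involve $G$ only through $FG\Pi$. They are therefore $O(\delta g)$. By (S12), these matrices move by $O(\delta)$, which improves (i).

By (S11), Lemma S1(a) and $g\le C$, we have $\|S\|\le C\theta(w^{-2}+g)$. On a slow-time interval of length at most one, $\int w^{-2}d\tau\le2/\sqrt r$. Also, $\int g\,d\tau\le C\varepsilon\le C/\sqrt r$ by (S12) and (S1). Hence

$$\eta\le C\theta\delta,\tag{S13}$$

which improves (iii).

**End of the proof.** Every layer satisfies $\|\dot W_l\|\le C(g+\|\dot\Pi\|)$. For $l=1$, this follows from $\dot W_1=W_1\Pi FG(I-\Pi)+W_1FG\Pi$ and (1). By (S12), the weights stay bounded. By continuity, the solution is global and (i)–(iii) hold at all times. Item 1 follows from (S12).

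For $\varepsilon t\ge1/2$, equation (1) and Lemma S1(a) give $\|\dot\Pi\|\le C\varepsilon$. By (S10), for $t\ge1/\varepsilon$,

$$g\le Ce^{-c/\varepsilon}+C\varepsilon\le C\varepsilon .$$

Item 2 then follows from (S11), Lemma S1(a) and (S1).

Finally, $g$ converges and is integrable, so it tends to zero. Since $G\Pi=(M+SF^\top)\Pi-W_{\le L}$, we get

$$W_{\le L}(\infty)=\big(M+S(\infty)F^\top\big)\Pi_\infty .$$

By item 2, $\|S(\infty)F^\top\|\le C\theta\delta/r$. By Lemma S1(b), (S13) and Proposition 2, $\|\Pi_\infty-\Pi_*\|\le C\theta\delta/\sqrt r$. As $k\le a$, this proves item 3. ∎

## C. Proofs of Subsections 4.3 and 4.4

**Proof of Theorem 2.** The rows of $M-H_-Z_0$ lie in $\mathcal V_*$, so

$$M(I-\Pi_*)=H_-Z_0(I-\Pi_*).$$

Since $\Pi_0-\Pi_{\mathcal K}=\Pi_0\Phi Z_0$, we have

$$(M-H_-Z_0)(I-\Pi_{\mathcal K})=M(I-\Pi_0)+JZ_0 .$$

The matrix $\Pi_*-\Pi_{\mathcal K}$ projects on the rows of this sum, whose two terms have orthogonal row spaces. Put $\Gamma=Z_0Z_0^\top=(\Phi^\top\Pi_0\Phi)^{-1}$. The Woodbury identity gives

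$$Z_0(I-\Pi_*)Z_0^\top=\Gamma-\Gamma J^\top(\Lambda+J\Gamma J^\top)^{-1}J\Gamma=(\Gamma^{-1}+J^\top\Lambda^{-1}J)^{-1}.$$

This proves (3). It also gives $\mathcal E_*\le\|H_-\|_F^2/\sigma_k(\Pi_0\Phi)^2$.

For the lower bound, let the columns of $Q$ be an orthonormal basis of the range of $P_-$. We have $\Pi_{\mathcal K}\Phi=0$ and $(M-H_-Z_0)\Phi Q=H_+Q=0$. Hence $\Pi_*\Phi Q=0$.

The space $\mathcal W=\mathcal V_0+\mathrm{row}(M)$ contains $\mathcal V_*$, so it contains the rows of $M(I-\Pi_*)$. Therefore

$$HQ=M(I-\Pi_*)\,\Pi_{\mathcal W}\Phi Q,\qquad \|HQ\|_F^2\le\mathcal E_*\,\|\Pi_{\mathcal W}\Phi\|^2 .$$

Schur's inequality for $Q^\top HQ$ gives $\|HQ\|_F^2\ge\sum_{\mathrm{Re}\,\lambda_i<0}|\lambda_i|^2$. The spaces $\mathcal V_0$ and $\mathcal W$ have dimensions $r$ and $r+k$, and they do not depend on $\Phi$. Proposition S1 now yields (4). ∎

**Proof of Corollary 2.** We first check regularity.

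- By Proposition S1, the singular values of $W_1(0)$ lie in $[1/4,2]$ with probability tending to one.
- By the same proposition, $\Phi^\top\Pi_0\Phi/r\to I_k$ and $\|\Phi\|/\sqrt d\to1$ in probability.
- The space $\mathcal V_0$ is uniformly distributed, so $\Lambda-(1-r/d)MM^\top\to0$ in probability.
- The law of $H$ is fixed and has a density. Almost surely, $H$ has no eigenvalue on the imaginary axis, and it satisfies (R1) and (R4) for some finite $a$.

Thus, for every $p>0$, there is an $a$ such that the instance is $a$-regular with probability at least $1-p$ for all large $r$. Since $\delta\to0$ in probability, Theorem 1 gives convergence, and

$$\sqrt r\,\|E(\infty)\|_F-\sqrt{r\mathcal E_*}\longrightarrow0\quad\text{in probability}.$$

The matrices $H_-$, $J$ and $\Lambda^{-1}$ are bounded in probability. By (3), $r\mathcal E_*-\|H_-\|_F^2\to0$ in probability. ∎

**Proof of Theorem 3.** The vector field has the form $\mathcal L_W(G)$, where $\mathcal L_W$ is linear and $G=E\Sigma+O(\|E\|^2)$. At a point with $E=0$, its Jacobian is the differential of $W\mapsto E$ followed by the map $E\mapsto\mathcal L_W(E\Sigma)$. Composing in the other order preserves the nonzero eigenvalues. By (2), this other composition is

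$$E\longmapsto-\varepsilon HE\Sigma K-E\Sigma\Omega .$$

Let $Hv=\lambda v$ with $\lambda<0$. For a row vector $z$, this map sends $vz$ to $-vz\,\Sigma(\varepsilon\lambda K+\Omega)$.

We have $K\succeq I$, and $\Omega$ is singular because a hidden layer has fewer than $d$ units. So the symmetric matrix $\varepsilon\lambda K+\Omega$ has a negative eigenvalue. By Sylvester's law of inertia, so does $\Sigma(\varepsilon\lambda K+\Omega)$. Take for $z$ a corresponding left eigenvector. This shows that the Jacobian has a positive eigenvalue at every point of zero risk, and Proposition S3 applies.

Changing the sign of one column of $\Phi$ changes the sign of $\det H$. Hence $\det H<0$ with probability $1/2$, and in that case $H$ has a negative real eigenvalue. ∎

**Proof of Corollary 3.** By (R4), the matrix

$$H^{-1}=\int_0^\infty\big(e^{-\tau H}P_+-e^{\tau H}P_-\big)\,d\tau$$

has norm at most $2a^2$. Since $M\tilde\Phi=HH^\top\succ0$, the new instance is $a'$-regular with $a'$ depending only on $a$, and its projector $P_-$ is zero. By Theorem 1, the weights converge exponentially to an equilibrium.

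In the proof of Lemma S1 we now have $Z\Pi\tilde\Phi=b=I$, with $Z$ bounded. Thus $\Pi_\infty\tilde\Phi$ has rank $k$, and so does $W_1(\infty)F$. The equilibrium equation $W_1FG=0$ then forces $G=0$. Hence

$$\|E(\infty)\|=\|S(\infty)F^\top\|\le C\delta\|E(\infty)\|,$$

so $E(\infty)=0$ for small $\delta$. The rate follows from item 1 of Theorem 1. ∎
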